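# Sub-pixel accuracy of total-variation image super-resolution for scenes of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The isotropic total-variation (TV) model is a standard tool for single image super-resolution. We ask whether its solution locates edges more finely than the sensor does. A periodic scene of bounded variation with values in $[0,1]$ is blurred at the pixel scale, sampled on $n\times n$ pixels and corrupted by white Gaussian noise. If the scene has an edge, bicubic and similar interpolants have mean squared error at least $c/n$. For Gaussian blur, noise level $o(1/\log n)$ and magnification tending to infinity, we prove that the TV reconstruction, with a suitably scaled weight and clipped to $[0,1]$, has error $o(1/n)$ for every such scene. With adapted parameters the same holds at any fixed noise level, under a logarithmic regularity condition that all piecewise smooth scenes satisfy. For other nonnegative blurs with quartic decay, these results hold when the edges avoid an at most countable set of blind directions, and this restriction cannot be dropped. No method achieves a better rate on all scenes. For piecewise smooth scenes, Gaussian blur and magnification at least $n^2$, the gain is a power of $n$.

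**Keywords:** single image super-resolution; isotropic total variation; sub-pixel accuracy; functions of bounded variation; peak signal-to-noise ratio

## 1 Introduction

Single image super-resolution (SISR) asks for a fine image given one blurred, coarse and noisy picture. Interpolation is the cheapest answer, but it spreads each edge over the width of a pixel. Reconstruction-based methods cost much more, and they are used in the hope that a prior will put the edges back.

These methods describe the low-resolution (LR) picture $y$ in terms of a high-resolution (HR) image $u$ by

$$y=\Phi Hu+e, \tag{1.1}$$

where $H$ blurs, $\Phi$ downsamples and $e$ is white Gaussian noise. The TV reconstruction [1–3] solves$^{\rm a}$

$$\min_u\ \tfrac12\|y-\Phi Hu\|_2^2+\alpha\sum_i\sqrt{(\nabla_1u)_i^2+(\nabla_2u)_i^2}. \tag{1.2}$$

Zhao *et al.* [4] solved (1.2) by a fast alternating direction method. Gao, Sun, Tong and Xu [5] proposed a faster symmetric variant, proved its convergence, and judged its output by the peak signal-to-noise ratio (PSNR).

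Such results explain how to reach a solution of (1.2). They leave open whether that solution is substantially closer to the scene than an interpolant is. There is reason for doubt, because the ambiguity in (1.1) grows quickly with the magnification [6]. Moreover, if $h=1/n$ is the LR pixel width, the usual sampling inequality gives TV a mean squared error (MSE) of order $h$, which interpolation already attains on noise-free data.

This paper shows that TV does better, for essentially every image to which the prior applies. We work with periodic scenes, a nonnegative blur of pixel-scale width, and outputs clipped to the intensity range. The contributions are the following.

1. For Gaussian blur, noise level $o(1/\log n)$ and magnification tending to infinity, the MSE is $o(h)$ for **every** scene of bounded variation. No source condition, separation of edges or smoothness is assumed. If the scene has an edge, the PSNR advantage over bicubic interpolation therefore tends to infinity.
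2. With a larger weight and a polylogarithmic magnification, the conclusion holds at **any fixed noise level**, provided that the scene satisfies a logarithmic regularity condition.
3. For a general blur with quartic decay, both statements hold unless the scene has edges in certain *blind directions*. These directions are always rational. For pixel averaging they are exactly the coordinate directions, and there the conclusion can fail.
4. No method can improve the rate $o(h)$ on all scenes. For piecewise smooth scenes, Gaussian blur and magnification at least $n^2$, we obtain $h^{9/8}$ at low noise and $h^{61/60}$ at fixed noise, up to logarithms. These two exponents are not claimed to be sharp.

The mechanism is simple to describe. A function that is close to the scene and has no more variation must have nearly the same gradient directions, because the Euclidean norm is strictly convex. Near a typical edge point it is then a monotone function of one variable. Among monotone profiles, a sharp step is determined by its samples unless its direction is blind. The same alignment of gradients lets noise average out along edges.

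Section 2 fixes the setting and identifies the blind directions. Section 3 states the results and compares them with earlier work. Section 4 proves the main theorem, Section 5 proves the rates and lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Continuum reformulation of (1.2)

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$. Functions and measures on $\mathbb T$ are extended periodically, and $\mathrm{TV}(u)=|Du|(\mathbb T)$. A *scene* is a function $f\in BV(\mathbb T)$ with $0\le f\le1$. The point spread function $\phi$ is fixed and satisfies

$$\int_{\mathbb R^2}\phi=1,\qquad 0\le\phi(x)\le C(1+|x|)^{-4}. \tag{2.1}$$

With $h=1/n$, the data are

$$y=Sf+e,\qquad Su(k)=\int_{\mathbb R^2}\phi(x)\,u(hk-hx)\,dx,\qquad k\in(\mathbb Z/n\mathbb Z)^2,$$

where the $e_k$ are independent $N(0,\sigma^2)$ variables and $\sigma\ge0$. We write $\langle y,y'\rangle_h=h^2\sum_ky_ky'_k$, and $\|\cdot\|_h$ for the associated norm.

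For an integer magnification $s$, let $\mathcal X_s$ consist of the functions that are constant on the cells of the grid of mesh $h/s$. Let $\mathrm{TV}_s$ be $h/s$ times the sum in (1.2), taken with forward differences. We also allow $s=\infty$, with $\mathcal X_\infty=BV(\mathbb T)$ and $\mathrm{TV}_\infty=\mathrm{TV}$. For $\lambda>0$ put

$$\mathcal J(u)=\tfrac12\|Su-y\|_h^2+\lambda h\,\mathrm{TV}_s(u),\qquad u\in\mathcal X_s .$$

For finite $s$, the map $S$ is a discrete convolution followed by downsampling, and $n^2\mathcal J$ is the objective of (1.2) with $\alpha=\lambda/s$.

We call $\hat u\in\mathcal X_s$ an *$\varepsilon$-solution* if $\mathcal J(\hat u)\le\inf\mathcal J+\lambda h\varepsilon$. This covers exact minimizers and sufficiently accurate iterates of any solver. With $\Pi$ denoting clipping to $[0,1]$, the error is

$$\mathrm{MSE}(\hat u)=\|\Pi\hat u-f\|_2^2\le\int_{\mathbb T}\min\{|\hat u-f|^2,1\},$$

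and the PSNR is $-10\log_{10}\mathrm{MSE}$.

### 2.2 Some notations

Constants $c,C$ may depend on $\phi$ and $f$, but not on $n$, and $n$ is assumed large. Let $Q=[-\frac12,\frac12)^2$, let $Q_k=h(k+Q)$ be the LR pixels, and let $B_R$ be the disc of radius $R$ about the origin. A *step with normal $\nu$* is a function $c+a1_{\{x\cdot\nu>\tau\}}$ with $a>0$ and $|\nu|=1$.

We write $Du=p_u|Du|$ with $|p_u|=1$. The jump set of $f$ is $J_f$, and its normal $\nu_f$ points toward the larger value. We use the following structure theorem [7, Lemma 3.76 and Theorem 3.78]: for $|Df|$-almost every $x$, the functions $f(x+h\,\cdot)$ converge in $L^1_{\rm loc}$ as $h\to0$. The limit is a step through the origin with normal $\nu_f(x)$ if $x\in J_f$, and is a constant otherwise.

Fix a smooth radial probability density $\rho$ supported in $B_1$, and let $\rho_w=w^{-2}\rho(\cdot/w)$. The variation lost by smoothing the scene is

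$$\kappa(w)=\mathrm{TV}(f)-\mathrm{TV}(\rho_w*f)\ge0 .$$

By lower semicontinuity, $\kappa(w)\to0$ as $w\to0$ for every scene. Define

$$z_w=\rho_w*\frac{\nabla(\rho_w*f)}{|\nabla(\rho_w*f)|},\qquad X_w(u)=\int(1-z_w\cdot p_u)\,d|Du|,$$

with $0/0=0$. The *excess* $X_w$ is an approximate form of the Bregman distance used in [8]. We have $|z_w|\le1$, $|\nabla z_w|\le C/w$ and $X_w(f)=\kappa(w)$. Integration by parts gives

$$X_w(u)=\mathrm{TV}(u)-\mathrm{TV}(f)+\kappa(w)+\int(u-f)\operatorname{div}z_w . \tag{2.2}$$

Since $|p_u-z_w|^2\le2(1-z_w\cdot p_u)$, we also have

$$\int|p_u-z_w|\,d|Du|\le\sqrt{2\,\mathrm{TV}(u)X_w(u)} . \tag{2.3}$$

We measure the misfit of samples by

$$M(v)=h\sum_k\min\{|Sv(k)|^2,|Sv(k)|\}.$$

Comparing $|a|$ with $|a'|$ gives the elementary bounds

$$\min\{(a+a')^2,|a+a'|\}\le4a^2+2|a'|,\qquad \min\{(a+a')^2,1\}\le4\min\{a^2,1\}+2|a'|. \tag{2.4}$$

**Lemma 2.1** *For $v\in BV(\mathbb T)$ and $p=1,2$,*

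$$h^2\sum_k|Sv(k)|^p\le C\|v\|_p^p,\qquad \sum_k\int_{Q_k}|v-Sv(k)|\le Ch\,\mathrm{TV}(v).$$

*Proof* The first bound follows from Jensen's inequality and $\sum_{k\in\mathbb Z^2}\phi(k-x)\le C$. Let $\bar v_k$ be the mean of $v$ on $Q_k$. The Poincaré and translation inequalities give

$$\sum_k\int_{Q_k}|v-\bar v_k|\le Ch\,\mathrm{TV}(v),\qquad h^2\sum_k|\bar v_{k+j}-\bar v_k|\le h|j|\,\mathrm{TV}(v).$$

By (2.1),

$$h^2|Sv(k)-\bar v_k|\le C\sum_{j\in\mathbb Z^2}(1+|j|)^{-4}\int_{Q_{k+j}}|v-\bar v_k|.$$

Sum over $k$ and use $\sum_j(1+|j|)^{-3}<\infty$. □

The next lemma passes between the discrete and continuous variations. It is proved in the Appendix.

**Lemma 2.2** *Let $\hat u\in\mathcal X_s$ and $T=\mathrm{TV}_s(\hat u)$. Then $\mathrm{TV}(\hat u)\le\sqrt2\,T$, and there is $u\in BV(\mathbb T)$ with*

$$\|u-\hat u\|_1\le Chs^{-1/2}T,\qquad \mathrm{TV}(u)\le(1+Cs^{-1/2})T.$$

*There is also $f^0\in\mathcal X_s$ with $0\le f^0\le1$, $\|f^0-f\|_1\le Chs^{-1/2}$ and $\mathrm{TV}_s(f^0)\le\mathrm{TV}(f)+Cs^{-1/2}$.*

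We call a scene *piecewise smooth* if it is $C^2$, with bounded first and second derivatives, outside a finite union $\Sigma$ of compact embedded $C^2$ arcs. The arcs may meet only at endpoints, and there at nonzero angles. Shading, corners and junctions are allowed.

**Lemma 2.3** *A piecewise smooth scene satisfies $\kappa(w)\le Cw$.*

*Proof* Write $\kappa(w)=\int(\rho_w*|Df|-|\rho_w*Df|)\,dx$. At distance more than $w$ from $\Sigma$, the integrand is $O(w)$. Within distance $Cw$ of an endpoint it is $O(1/w)$, on a set of area $O(w^2)$. The remaining points form a set of area $O(w)$, and there the mollifier meets a single arc. The density of the jump part of $Df$ varies by $O(w)$ on that piece of arc, so the integrand is $O(1)$. □

### 2.3 Blind directions

For a unit vector $\nu$, let $F_\nu(t)=\int_{\{x\cdot\nu<t\}}\phi$. In pixel units, the step $1_{\{x\cdot\nu>\tau\}}$ has samples $F_\nu(k\cdot\nu-\tau)$. We call $\nu$ *blind* if some other monotone profile has the same samples. That is, there are $\tau\in\mathbb R$ and a probability measure $\mu\ne\delta_\tau$ on $\mathbb R$ with

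$$\int F_\nu(k\cdot\nu-t)\,d\mu(t)=F_\nu(k\cdot\nu-\tau)\qquad\text{for all }k\in\mathbb Z^2. \tag{2.5}$$

**Lemma 2.4**

(a) *Every blind direction is parallel to an integer vector.*

(b) *If $\phi$ is a Gaussian, or a Gaussian convolved with $1_Q$, no direction is blind.*

(c) *If $\phi=1_Q$, exactly the coordinate directions are blind.*

*Proof* Let $\mu$ be a probability measure satisfying (2.5), and put $\psi=F_\nu'$.

(a) If $\nu$ is not parallel to an integer vector, the numbers $k\cdot\nu$ are dense. Hence $\psi*\mu=\psi(\cdot-\tau)$. The Fourier transform of $\psi$ is nonzero near $0$, so $\int e^{i\xi(t-\tau)}d\mu(t)=1$ for all small $\xi$. Thus $\mu=\delta_\tau$.

(b) Here $\psi$ is positive and real analytic. It is log-concave, because marginals and convolutions of log-concave densities are log-concave [9]. By analyticity and integrability, $\log\psi$ is affine on no interval, so it is strictly concave. Take two values $t_1<t_2$ of $k\cdot\nu$ and set

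$$g(t)=\int_\tau^t\left(\frac{\psi(t_2-t')}{\psi(t_2-\tau)}-\frac{\psi(t_1-t')}{\psi(t_1-\tau)}\right)dt'. \tag{2.6}$$

The integrand has the sign of $t'-\tau$, so $g>0$ except at $\tau$. Also, $g$ is a linear combination of $1$, $F_\nu(t_1-\cdot)$ and $F_\nu(t_2-\cdot)$. Hence $\int g\,d\mu=g(\tau)=0$, and $\mu=\delta_\tau$.

(c) In a coordinate direction, $\tau=0$ and the uniform measure on $[-\frac12,\frac12]$ satisfy (2.5). For any other direction we may assume $\nu_1,\nu_2>0$, by symmetry. The samples equal to $0$ or $1$ force $\mu$ to have compact support. Summing (2.5) over a lower left quadrant of pixels with corner $x$ gives

$$\int(x\cdot\nu-t)_+^2\,d\mu(t)=(x\cdot\nu-\tau)_+^2.$$

Thus the polynomial identity $\int(a-t)^2d\mu(t)=(a-\tau)^2$ holds for infinitely many $a$, and hence for $a=\tau$. □

## 3 Main results

### 3.1 Sub-pixel accuracy and its limits

**Theorem 3.1** *Let $\phi$ satisfy (2.1), and let $f$ be a scene such that*

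$$\nu_f(x)\text{ is not blind for }\mathcal H^1\text{-almost every }x\in J_f. \tag{3.1}$$

*Let $\sigma,\lambda,s,\varepsilon$ depend on $n$ so that $\inf_n\lambda>0$ and*

$$\frac{(\sigma\log n)^4}{\lambda}\to0,\qquad \lambda\left(\kappa(h^{1/4})+h^{1/4}+s^{-1/2}+\varepsilon\right)\to0. \tag{3.2}$$

*Then there are numbers $\eta_n\to0$ such that, with probability at least $1-n^{-2}$, every $\varepsilon$-solution satisfies*

$$\mathrm{MSE}(\hat u)\le\eta_nh .$$

For Gaussian blur, (3.1) holds for every scene. For any other blur, it only excludes a positive length of edge whose normal is exactly one of certain rational directions. Condition (3.2) covers two main cases.

* **Every scene.** If $\sigma=o(1/\log n)$, take any constant $\lambda>0$, any $s\to\infty$ and any $\varepsilon\to0$.
* **Fixed noise.** If $\sigma$ is constant, a suitable $\lambda$ exists whenever $\kappa(w)=o(|\log w|^{-4})$ and $s^{-1/2}+\varepsilon=o(\log^{-4}n)$. By Lemma 2.3, the choice $\lambda=\log^5n$, $s\ge\log^{11}n$, $\varepsilon\le\log^{-6}n$ satisfies (3.2) for all piecewise smooth scenes.

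**Theorem 3.2** *Let $\phi$ be a centered isotropic Gaussian, let $f$ be piecewise smooth, and let $n^2\le s\le\infty$ and $\varepsilon\le h$. With probability at least $1-n^{-2}$, every $\varepsilon$-solution satisfies the following.*

(a) *If $\sigma\le h$ and $\lambda=h^{1/2}$, then $\mathrm{MSE}(\hat u)\le Ch^{9/8}\log^Cn$.*

(b) *If $\sigma$ is fixed and $\lambda=h^{-1/5}$, then $\mathrm{MSE}(\hat u)\le C_\sigma h^{61/60}\log^Cn$.*

**Theorem 3.3** *Let $\phi$ satisfy (2.1).*

(a) *If $\mathcal H^1(J_f)>0$ and the functions $g_n$ have Lipschitz constants $O(1/h)$, then $\|g_n-f\|_2^2\ge ch$ for some $c>0$ and all large $n$.*

(b) *Suppose that $\mathcal H^1(J_f)>0$ and the Fourier coefficients of $f$ are $O(|\xi|^{-3/2})$, as for a disc. Then every linear reconstruction has squared $L^2$ error at least $ch$ on average over the translates of $f$.*

(c) *For any Borel reconstruction maps and any positive numbers $\eta_n\to0$, there is a continuous scene whose squared $L^2$ error, with noise-free data, is not $O(\eta_nh)$.*

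(d) *For every blind direction $\nu$ there is a scene with all edges normal to $\nu$, and there are functions $u_n$, such that along a subsequence*

$$\mathrm{TV}(u_n)\le\mathrm{TV}(f),\qquad \|S(u_n-f)\|_h^2=o(h),\qquad \mathrm{MSE}(u_n)\ge ch.$$

*For $\phi=1_Q$, $f=1_{\{0<x_1<1/2\}}$, $\sigma=0$, $s=\infty$, even $n$ and any $\lambda$, some exact minimizer has $\mathrm{MSE}\ge h/2$.*

Part (a) applies to bilinear, bicubic and Lanczos interpolation of any bounded array, with or without clipping. It thus allows arbitrary denoising and sharpening of the LR picture, as long as the values stay bounded.

### 3.2 Related results

Malgouyres and Guichard [1] studied how TV zooming preserves images that vary in only one direction. Such images appear in our proof as local limits of a general scene.

Earlier recovery guarantees for TV concern special scenes. Fatemi *et al.* [10] relate TV minimization to binary shapes of least perimeter, under a reducibility condition on the pixel values. De Castro, Duval and Petit [11] prove stable recovery of finitely many shapes under a non-degenerate source condition. Holler and Wirth [12] prove exact recovery of separated horizontal and vertical edges from Fourier data by anisotropic TV. Theorem 3.1 is asymptotic in the pixel size, and it needs none of these hypotheses.

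Methods designed for smooth boundaries achieve faster rates on narrower classes. Cohen, Mula and Somacal [13] obtain order $h^2$ and higher for smooth binary shapes from exact pixel averages. They also discuss the order-$h$ barrier for linear methods, of which Theorem 3.3(a,b) gives elementary versions. Estimators of smooth boundaries in noise are treated in [14].

For anisotropic TV denoising on a grid, Hütter and Rigollet [15] bound the error by order $\sigma h\log n$. This is minimax over TV balls up to logarithms [16], and it improves for images built from axis-parallel rectangles [17]. At fixed noise the bound is too weak for our purpose. Lemma 4.2 below is a directional version of the inverse-gradient estimate of [15].

Two further ideas are borrowed. That convergence of the variation aligns gradient directions is the principle behind Reshetnyak's continuity theorem [7]. The function (2.6) is a certificate of the kind used to recover positive spikes [18].

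## 4 Sub-pixel convergence

We first prove a deterministic statement, Theorem 4.1. We then show that solutions computed from noisy data satisfy its hypotheses.

Let $\omega(x)=(1+|x|)^{-5/2}$. Call two functions $U,V$ on $\mathbb R^2$ a *ridge pair with direction $\nu$* if both are nondecreasing functions of $x\cdot\nu$, $0\le V\le1$, and $\phi*U=\phi*V$ on $\mathbb Z^2$, with absolutely convergent integrals.

**Lemma 4.1**

(a) *Every ridge pair satisfies $0\le U\le1$. If $V$ is constant, or is a step whose normal is not blind, then $U=V$ almost everywhere.*

(b) *For each $\theta>0$ there is $\eta>0$ such that every ridge pair with $\int_Q|U-V|\ge\theta$ has $\int\omega\,d|DV|\ge\eta$.*

*Proof* (a) Let $k\cdot\nu\to\pm\infty$ in the sample identities. By monotone convergence, the profiles of $U$ and $V$ have the same limits at $\pm\infty$. This gives the bounds on $U$ and settles the case of constant $V$. If $V=c+a1_{\{x\cdot\nu>\tau\}}$, then $U=c+a\mu((-\infty,x\cdot\nu])$ for a probability measure $\mu$ satisfying (2.5). Hence $\mu=\delta_\tau$.

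(b) Otherwise, take such pairs with $\int\omega\,d|DV|\to0$. By Helly's theorem, a subsequence converges almost everywhere, together with its directions. By dominated convergence, the limit is a ridge pair with $\int_Q|U-V|\ge\theta$. By lower semicontinuity its $V$ is constant, contradicting (a). □

**Theorem 4.1** *Let $f$ satisfy (3.1), and let $u_n\in BV(\mathbb T)$ satisfy*

$$\limsup_n\mathrm{TV}(u_n)\le\mathrm{TV}(f),\qquad M(u_n-f)\to0 .$$

*Then $\int\min\{|u_n-f|^2,1\}=o(h)$.*

*Proof* Put $v=u_n-f$ and fix $\theta\in(0,1)$. Call the pixel $k$ *bad* if $\int_{Q_k}|v|>\theta h^2$.

*Step 1: pixels that are not bad.* On such a pixel, the mean $\bar v_k$ satisfies $|\bar v_k|\le\theta$, and

$$\min\{v^2,1\}\le2\bar v_k^2+2|v-\bar v_k|^{3/2}.$$

The Cauchy–Schwarz and Sobolev–Poincaré inequalities give

$$\int_{Q_k}|v-\bar v_k|^{3/2}\le\|v-\bar v_k\|_{L^1(Q_k)}^{1/2}\|v-\bar v_k\|_{L^2(Q_k)}\le C\sqrt\theta\,h\,|Dv|(Q_k).$$

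Distinguishing whether or not $|\bar v_k-Sv(k)|\ge|\bar v_k|/2$, we also get

$$\bar v_k^2\le2\theta|\bar v_k-Sv(k)|+4\min\{|Sv(k)|^2,|Sv(k)|\}.$$

By Lemma 2.1, these pixels contribute at most $Ch(\sqrt\theta+M(v))$ in total. Each bad pixel contributes at most $h^2$. Since $\theta$ is arbitrary, it suffices to show that there are $o(n)$ bad pixels.

Suppose instead that there are at least $c_1n$ of them along a subsequence, with $c_1>0$. We pass to further subsequences without comment.

*Step 2: choice of a bad pixel.* Lemma 2.1 gives $\|v\|_1\le Ch+hM(v)+\sqrt{hM(v)}\to0$. Choose $w=w_n\to0$ so slowly that $(h+\|v\|_1)/w\to0$. By (2.2), $X_w(u_n)+X_w(f)\to0$.

For a finite positive measure $\mu$ on $\mathbb T$, put

$$\mu[k]=h^{-1}\int_{\mathbb R^2}\omega(x/h-k)\,d\mu(x).$$

Then $\sum_k\mu[k]\le C_\omega n\,\mu(\mathbb T)$ for an absolute constant $C_\omega$. Set $A=5C_\omega/c_1$. At most $c_1n/5$ pixels have $\mu[k]>A\mu(\mathbb T)$.

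Take $\eta$ from Lemma 4.1(b). By the structure theorem, Egorov's theorem, (3.1) and inner regularity, there are a Borel set $G\subset\mathbb T$ and a compact set $K$ of non-blind directions with the following properties:

* $A\,|Df|(\mathbb T\setminus G)<\eta$;
* the functions $f(x+h\,\cdot)$ converge to their constant or step limits in $L^1_{\rm loc}$, uniformly for $x\in G$;
* $\nu_f(x)\in K$ for all $x\in G\cap J_f$.

Consider the four measures

$$\mu_1=|Du_n|+|Df|,\qquad \mu_2=(1-z_w\cdot p_{u_n})|Du_n|+(1-z_w\cdot p_f)|Df|,$$

$$\mu_3=h\sum_k\min\{|Sv(k)|^2,|Sv(k)|\}\,\delta_{hk},\qquad \mu_4=1_{\mathbb T\setminus G}\,|Df| .$$

Some bad pixel $k_n$ satisfies $\mu_i[k_n]\le A\mu_i(\mathbb T)$ for all four. Define

$$U_n(x)=u_n(hk_n+hx),\qquad V_n(x)=f(hk_n+hx).$$

*Step 3: the limit is a ridge pair.* In this step constants may depend on $A$. The bound on $\mu_3[k_n]$ gives $\phi*(U_n-V_n)(j)\to0$ for each $j\in\mathbb Z^2$. The bound on $\mu_1[k_n]$ gives

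$$|DU_n|(B_R)+|DV_n|(B_R)\le CR^{5/2}\qquad(R\ge1).$$

Let $\bar U_n$ be the mean of $U_n$ on $B_1$. The Poincaré inequality on dyadic discs yields $\int_{B_R}|U_n-\bar U_n|\le CR^{7/2}$. Hence, by (2.1),

$$\int_{|x|>R}\phi(j-x)\,|U_n-\bar U_n|\,dx\le C_jR^{-1/2}. \tag{4.1}$$

Since $\phi*U_n(0)$ is bounded, so is $\bar U_n$. Compactness in $BV$ now gives $U_n\to U$ and $V_n\to V$ in $L^1_{\rm loc}$. By (4.1), $\phi*U=\phi*V$ on $\mathbb Z^2$. Since $k_n$ is bad,

$$\int_Q|U-V|\ge\theta. \tag{4.2}$$

As $h/w\to0$, the fields $z_w(hk_n+h\,\cdot)$ converge locally uniformly to a constant vector $\nu$ with $|\nu|\le1$. Since $\mu_2[k_n]\to0$, lower semicontinuity gives $|DU|\le\nu\cdot DU$ and $|DV|\le\nu\cdot DV$. If $|\nu|<1$, both functions are constant. Otherwise, both are nondecreasing functions of $x\cdot\nu$. In either case they form a ridge pair.

*Step 4: contradiction.* Suppose first that $\operatorname{dist}(hk_n,G)/h$ stays bounded. By the uniform convergence on $G$ and the compactness of $K$, the function $V$ is a constant or a step with normal in $K$. Lemma 4.1(a) then contradicts (4.2).

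Otherwise, $\operatorname{dist}(hk_n,G)/h\to\infty$. Lower semicontinuity on each disc gives

$$\int\omega\,d|DV|\le\liminf_n\mu_4[k_n]\le A\,|Df|(\mathbb T\setminus G)<\eta .$$

Now Lemma 4.1(b) contradicts (4.2). □

We turn to the noise, and write $b=\sigma\log n$. The next lemma shows that noise correlates only weakly with a function that varies mainly in one direction.

**Lemma 4.2** *With probability at least $1-n^{-2}$, the following hold for all $g\in BV(\mathbb T)$, all unit vectors $\nu$ and all $q\in[h,1]$:*

$$|\langle e,Sg\rangle_h|\le Cb\|g\|_1, \tag{4.3}$$

$$|\langle e,Sg\rangle_h|\le Cbh\,q^{-1/2}\left(q\,\mathrm{TV}(g)+|\nu^\perp\cdot Dg|(\mathbb T)+\|g\|_1\right). \tag{4.4}$$

*Proof* Extend $e$ periodically and let $E(x)=\sum_{k\in\mathbb Z^2}e_k\phi(k-x/h)$. Then $\langle e,Sg\rangle_h=\int_{\mathbb T}Eg$. With probability at least $1-\frac12n^{-2}$ we have $\|E\|_\infty\le C\sigma\sqrt{\log n}$, which gives (4.3). For fixed $g$, Lemma 2.1 shows that $\int Eg$ is a centered Gaussian variable with standard deviation at most $C\sigma h\|g\|_2$.

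Let $r=h^2$ and

$$P(x)=\frac{x}{2\pi|x|^2}\int_{B_{|x|}}(\rho_r-\rho_{1/4}).$$

This field is supported in $B_{1/4}$ and satisfies $\operatorname{div}P=\rho_r-\rho_{1/4}$. Moreover, $|P(x)|\le C/(|x|+r)$ and $|\nabla P|\le C/r^2$. In particular, $\|P\|_2\le C\sqrt{\log n}$.

Let $L$ be the symmetric matrix with $L\nu=q\nu$ and $L\nu^\perp=\nu^\perp$. For a kernel $K$, put $K^L(x)=q^{-1}K(L^{-1}x)$, so that $\|K^L\|_2=q^{-1/2}\|K\|_2$. Since $\operatorname{div}(LP^L)=\rho_r^L-\rho_{1/4}^L$,

$$g=(g-\rho_r^L*g)+\sum_{i=1}^2P_i^L*(L\,Dg)_i+\rho_{1/4}^L*g. \tag{4.5}$$

The integrals of $E$ against translates of $P_i^L$ and $\rho_{1/4}^L$ have standard deviation at most $C\sigma h\sqrt{(\log n)/q}$. As functions of the translation, $\nu$ and $q$, they have Lipschitz constant at most $n^C\|E\|_\infty$. Apply the Gaussian tail bound on a sufficiently fine net of polynomial size. Outside a further event of probability $\frac12n^{-2}$, all these integrals are at most $Cbh\,q^{-1/2}$ in absolute value.

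Now integrate (4.5) against $E$ and use $|L\,Dg|\le q|Dg|+|\nu^\perp\cdot Dg|$. The first term contributes at most $\|E\|_\infty h^2\,\mathrm{TV}(g)$, which is also covered by (4.4). □

For $0<w\le\frac14$, define

$$\zeta=(1+\lambda^{-1})s^{-1/2}+\varepsilon,\qquad \Xi=\kappa(w)+\zeta+\frac hw+\frac{\lambda h}{w^2}+\Big(\frac b\lambda\Big)^{4/3}. \tag{4.6}$$

**Lemma 4.3** *There is $c_0>0$ with the following property. Suppose that $\Xi\le c_0$ and that the event of Lemma 4.2 occurs. For every $\varepsilon$-solution $\hat u$, the function $u$ of Lemma 2.2 satisfies*

$$\|u-\hat u\|_1\le Ch\Xi,\qquad X_w(u)+\frac{\|u-f\|_1}{w}\le C\Xi,$$

$$\mathrm{TV}(u)\le\mathrm{TV}(f)+C\Xi,\qquad M(u-f)\le C(1+\lambda)\Xi .$$

*Proof* Put $T=\mathrm{TV}_s(\hat u)$ and $m=h^{-1}\|S(\hat u-f)\|_h^2$. Lemmas 2.1 and 2.2 give $\|S(f^0-f)\|_h^2\le Chs^{-1/2}$. Expanding $\mathcal J(\hat u)\le\mathcal J(f^0)+\lambda h\varepsilon$, we obtain

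$$\tfrac12m+\lambda T\le\lambda\,\mathrm{TV}(f)+C\lambda\zeta+h^{-1}\langle e,S(\hat u-f^0)\rangle_h . \tag{4.7}$$

*A first bound.* By Lemmas 2.1 and 2.2, $\|\hat u-f^0\|_1\le\sqrt{hm}+Ch(T+1)$. By (4.4) with $q=1$, the last term of (4.7) is at most

$$Cb(T+1+\sqrt{hm})\le Cb(T+1)+\tfrac14m+Cb^2h.$$

For small $c_0$, both $b/\lambda$ and $\lambda h$ are small. Hence $T\le C$ and $m\le C\lambda$.

Put $v=u-f$, $\delta=(\sqrt{hm}+h)/w$ and

$$Y=X_w(u)+\kappa(w)+\zeta+\delta .$$

For small $c_0$ we have $\delta\le1$ and $h\le Y\le C$. Moreover,

$$\|v\|_1\le Cw\delta,\qquad \|u-\hat u\|_1+\|f^0-f\|_1\le Ch\zeta. \tag{4.8}$$

*An improved bound on the noise.* Let $R=w\sqrt\delta$. Take a smooth partition of unity $\chi_i\ge0$, with supports of diameter $O(R)$ and $\sum_i|\nabla\chi_i|\le C/R$. Pick $x_i$ in the support of $\chi_i$, and a unit vector $\nu_i$ with $\nu_i^\perp\cdot z_w(x_i)=0$. On that support, every vector $p$ satisfies $|\nu_i^\perp\cdot p|\le|p-z_w|+CR/w$. Applying (2.3) to both $u$ and $f$, we get

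$$\sum_i|\nu_i^\perp\cdot D(\chi_iv)|(\mathbb T)\le C\Big(\sqrt{X_w(u)}+\sqrt{\kappa(w)}+\frac Rw+\frac{\|v\|_1}{R}\Big)\le C\sqrt Y.$$

Also, $\sum_i\mathrm{TV}(\chi_iv)\le C$ and $\sum_i\|\chi_iv\|_1\le C\sqrt Y$. Apply (4.4) to each $\chi_iv$, with direction $\nu_i$ and $q=\min\{1,\sqrt Y\}$. Use (4.3) and (4.8) for the difference between $v$ and $\hat u-f^0$. This yields

$$|\langle e,S(\hat u-f^0)\rangle_h|\le Cbh\,Y^{1/4}.$$

*Conclusion.* By Lemma 2.2 and (2.2),

$$T-\mathrm{TV}(f)\ge X_w(u)-\kappa(w)-C\delta-C\zeta.$$

Thus (4.7) becomes

$$\tfrac12m+\lambda Y\le C\lambda\Big(\kappa(w)+\zeta+\frac hw\Big)+C\lambda\frac{\sqrt{hm}}{w}+CbY^{1/4}.$$

By Young's inequality, the sum of the last two terms is at most

$$\tfrac14m+C\frac{\lambda^2h}{w^2}+\tfrac12\lambda Y+C\lambda\Big(\frac b\lambda\Big)^{4/3}.$$

Hence $m\le C\lambda\Xi$ and $Y\le C\Xi$. The first three claims now follow from (4.8) and (2.2). Finally, (2.4), Lemma 2.1 and (4.8) give $M(v)\le4m+C\zeta$. □

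*Proof of Theorem 3.1* Take $w=h^{1/4}$. By (3.2), eventually $\lambda h/w^2\le h^{1/4}$. Also, $\lambda(b/\lambda)^{4/3}=(b^4/\lambda)^{1/3}\to0$. Since $\inf\lambda>0$, it follows that $(1+\lambda)\Xi\to0$.

Let $\eta_nh$ be the supremum of the MSE over all noise vectors in the event of Lemma 4.2 and all corresponding $\varepsilon$-solutions. Choose $\hat u_n$ attaining at least half of this supremum. By Lemma 4.3, the associated functions $u_n$ satisfy the hypotheses of Theorem 4.1, and $\|u_n-\hat u_n\|_1=o(h)$. By (2.4),

$$\mathrm{MSE}(\hat u_n)\le4\int\min\{|u_n-f|^2,1\}+2\|u_n-\hat u_n\|_1=o(h).$$

Hence $\eta_n\to0$. □

## 5 Rates and lower bounds

### 5.1 Piecewise smooth scenes

Here $\phi$ is a centered isotropic Gaussian, so $F=F_\nu$ does not depend on $\nu$. The symbol $\lesssim$ hides a factor $C\log^Cn$. We begin with a quantitative form of Lemma 4.1(a).

**Lemma 5.1** *Let $\log n\le\Lambda\le10\log n$ and $h\le\beta\le1$. Let $V_0=c+a1_{\{x\cdot\nu>\tau\}}$, with $a,c\in[0,1]$, $|\nu|=1$ and $|\tau|\le\Lambda$. Let $U\in BV_{\rm loc}(\mathbb R^2)$ have $L^1$ norm $O(n^2)$ on every unit square. Suppose that*

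$$d:=\int_{B_{10\Lambda}}|p_U-\nu|\,d|DU|\le\beta,\qquad |\phi*(U-V_0)(k)|\le\beta\quad(k\in\mathbb Z^2,\ |k|\le5\Lambda).$$

*Then $\int_Q\min\{|U-V_0|^2,1\}\lesssim\sqrt{a\beta}+\beta^2+d$.*

*Proof* Use the coordinates $t=x\cdot\nu$ and $t'=x\cdot\nu^\perp$ on the square $|t|,|t'|<7\Lambda$. There, the variation of $U$ in $t'$ and its negative variation in $t$ are each at most $d$. Average over $t'$ and remove the negative part of the derivative. This gives a nondecreasing function $W(t)$ with $\|U-W\|_1\lesssim d$ on the square. By monotonicity, $|W|\lesssim n^2$ on $[-6\Lambda,6\Lambda]$. Redefine $W$ outside this interval by its endpoint values. Gaussian tails beyond distance $\Lambda$ are smaller than every power of $h$, and we absorb them in $\beta$.

Choose a signed coordinate vector $k_0$ with $\gamma=k_0\cdot\nu\in[2^{-1/2},1]$. Put $t_j=j\gamma$ and $G=F'*W$. The samples at $jk_0$ give

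$$|G(t_j)-c-aF(t_j-\tau)|\lesssim\beta\qquad(|j|\le5\Lambda). \tag{5.1}$$

For $t\ge0$, the Gaussian satisfies $1-F(t)\le C(F(t+\gamma)-F(t))$. Therefore

$$W(t_j)-G(t_j)\le\int_{t\le t_j}(1-F(t_j-t))\,dW(t)\le C\,(G(t_{j+1})-G(t_j)).$$

Take $t_j\in[3\Lambda,3\Lambda+1]$. Then (5.1) gives $(W(3\Lambda)-c-a)_+\lesssim\beta$. Symmetrically, $(c-W(-3\Lambda))_+\lesssim\beta$.

Let $W_1$ be $W$ clipped to $[c,c+a]$. On $(-3\Lambda,3\Lambda)$ we thus have $|W-W_1|\lesssim\beta$. On that interval, $W_1(t)=c+a\mu((-\infty,t])$ almost everywhere, for a probability measure $\mu$ on $[-3\Lambda,3\Lambda]$. For two consecutive points $t_j$ that enclose $\tau$, (5.1) gives

$$a\left|\int F(t_j-t)\,d\mu(t)-F(t_j-\tau)\right|\lesssim\beta.$$

Form the function $g$ of (2.6) from these two points. Its coefficients are bounded, and $|g'(t)|\ge|t-\tau|/C$ for $|t-\tau|\le1$. Hence $g(t)\ge\min\{(t-\tau)^2,1\}/C$. It follows that $a\int(t-\tau)^2d\mu\lesssim\beta$, and so

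$$\int_{-3\Lambda}^{3\Lambda}|W_1-V_0|\,dt=a\int|t-\tau|\,d\mu\lesssim\sqrt{a\beta}.$$

Write $U-V_0=(W-W_1)+\big[(U-W)+(W_1-V_0)\big]$ and apply (2.4). □

*Proof of Theorem 3.2* Put $\Theta=(1+\lambda)\Xi$, and use Lemma 2.3 in (4.6). In case (a), the choice $w=h^{1/2}$ gives $\Theta\lesssim h^{1/2}$. In case (b), the choice $w=h^{4/15}$ gives $\Theta\lesssim h^{1/15}$, with constants depending on $\sigma$. Let $u$ be as in Lemma 4.3 and let $v=u-f$. By (2.4), it suffices to prove

$$\int\min\{v^2,1\}\lesssim h\,\Theta^{1/4}. \tag{5.2}$$

For each pixel $k$, let $U=u(hk+h\,\cdot)$ and $V=f(hk+h\,\cdot)$. Since $\|u\|_1\le C$, the function $U$ has $L^1$ norm $O(n^2)$ on unit squares. Choose a unit vector $\nu_k$ with $z_w(hk)=|z_w(hk)|\nu_k$. With $B=B_{100\log n}$, define

$$d_k=\int_B|p_U-\nu_k|\,d|DU|+\int_B|p_V-\nu_k|\,d|DV|,\qquad r_k=\max_{j\in B\cap\mathbb Z^2}|Sv(k+j)|,$$

and put $\beta_k=\min\{d_k+r_k+h,1\}$. Every unit vector $p$ satisfies $|p-\nu_k|\le2|p-z_w(hk)|$. Hence (2.3), the bound $|\nabla z_w|\le C/w$ and Lemma 4.3 give

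$$\sum_kd_k\lesssim n\sqrt\Theta,\qquad \sum_k\min\{r_k^2,1\}\lesssim n\Theta. \tag{5.3}$$

We apply Lemma 5.1 with $\beta$ a polylogarithmic multiple of $\beta_k$. When that multiple exceeds $1$, the bounds below are trivial.

If $hk$ is farther than $10h\log n$ from $\Sigma$, take $\Lambda=\log n$ and $V_0=f(hk)$. Then $|V-V_0|\lesssim h$ on $B_{10\Lambda}$, and the lemma with $a=0$ gives

$$\int_Q\min\{|U-V|^2,1\}\lesssim\beta_k^2+d_k.$$

By (5.3), these pixels contribute $\lesssim h\sqrt\Theta+h^2$ to (5.2).

There are $\lesssim n$ other pixels. Those within $Ch\log n$ of an endpoint contribute $\lesssim h^2$. For the rest, $B$ meets a single rescaled arc, in a piece of length at least $1$. On $B$, the function $V$ is within $\lesssim h$ in $L^1$ of the step tangent to that arc at the point nearest the origin. Let this step have height $a\ge0$ and normal $\nu'$. The jump part of $d_k$ shows that $a|\nu'-\nu_k|\lesssim d_k+h$.

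Rotate the step about the nearest point until its normal is $\nu_k$, and call the result $V_0$. Then $\|V-V_0\|_{L^1(B)}\lesssim d_k+h$. The lemma with $\Lambda=10\log n$ gives

$$\int_Q\min\{|U-V|^2,1\}\lesssim\sqrt{\beta_k}.$$

Over these pixels, (5.3) and the Cauchy–Schwarz inequality give first $\sum\beta_k\lesssim n\sqrt\Theta$ and then $\sum\sqrt{\beta_k}\lesssim n\Theta^{1/4}$. Since $h\le\Theta\le1$, this proves (5.2). □

### 5.2 Lower bounds

*Proof of Theorem 3.3* (a) By the slicing theorem [7, Theorem 3.108], there is a coordinate direction $e_i$ such that the restriction of $f$ has a jump on a positive-measure family of lines parallel to $e_i$. Consider a jump of height $a$ on such a line, and let $A/h$ bound the Lipschitz constant of $g_n$. The absolute errors at the two points at distance $t\le ah/(2A)$ from the jump sum to at least $a-2At/h-o(1)$. Squaring and integrating gives

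$$\liminf_n\ h^{-1}\int_{\rm line}|g_n-f|^2\ge\frac{a^3}{12A}.$$

Fatou's lemma over the lines finishes the proof.

(b) Let $f_\xi$ be the Fourier coefficients, and put $E_R=\sum_{|\xi|>R}|f_\xi|^2$. For small $t$, slicing and Parseval's identity give

$$ct\le\|f(\cdot+te_i)-f\|_2^2\le Ct^2R+4E_R.$$

Taking $t$ to be a small multiple of $1/R$ gives $E_R\ge c/R$.

The second-moment operator of a uniformly random translate of $f$ has eigenvalues $|f_\xi|^2$. The range of a linear reconstruction has dimension at most $n^2$. Its mean squared error is therefore at least the sum of all but the $n^2$ largest eigenvalues, which is at least $E_R-Cn^2R^{-3}$. Take $R$ to be a large multiple of $n$.

(c) Let $\phi_1$ be the first marginal of $\phi$. Choose nonzero smooth bumps $a_1,a_2$ with disjoint supports in $(0,1)$, and put $A_i(j)=(\phi_1*a_i)(j)$ for $j\in\mathbb Z$. Since $\int\phi_1=1$, we can arrange that $A_2\ne0$. The function

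$$g(t)=\sum_j\big(A_2(j)a_1(t-j)-A_1(j)a_2(t-j)\big)$$

is nonzero and satisfies $|g|+|g'|\le C(1+|t|)^{-3}$. On $\mathbb Z$ we have $\phi_1*g=A_2*A_1-A_1*A_2=0$. Hence $g_n(x)=\sum_{l\in\mathbb Z}g(n(x_1+l))$ satisfies

$$Sg_n=0,\qquad \|g_n\|_\infty+\mathrm{TV}(g_n)\le C,\qquad \|g_n\|_2^2\ge ch.$$

Choose increasing $n_j$ with $4^j\eta_{n_j}\to0$. Let $f=\frac12+c'\sum_j\pm2^{-j}g_{n_j}$, with independent fair signs. For small $c'$, this is a continuous scene. Changing the $j$th sign leaves the data at resolution $n_j$ unchanged. So, with probability at least $\frac12$, the squared error at that resolution is at least $c''4^{-j}/n_j$. By Fatou's lemma, some choice of signs has this property for infinitely many $j$.

(d) Write $\nu=l/|l|$ with $l\in\mathbb Z^2$ primitive, and take $\tau$ and $\mu\ne\delta_\tau$ as in (2.5). Fix an irrational $t_0$, and let $f$ be the indicator of $\{l\cdot x\in(t_0,t_0+\frac12)+\mathbb Z\}$. Choose even $n\to\infty$ with $nt_0\to|l|\tau$ modulo $1$. A translate $f_n$ of $f$ by $o(h)$ then has all its edges at $x\cdot\nu\in h(\tau+\mathbb Z^2\cdot\nu)$. Put

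$$u_n(x)=\int f_n\big(x-h(t-\tau)\nu\big)\,d\mu(t).$$

Then $0\le u_n\le1$ and $\mathrm{TV}(u_n)\le\mathrm{TV}(f)$. Each stripe of $f_n$ is a difference of two steps, so (2.5) gives $Su_n=Sf_n$. Hence $\|S(u_n-f)\|_h^2=o(h)$. In pixel units near a rising edge, the profile of $u_n$ converges to $\mu((-\infty,t])$, while that of $f$ converges to $1_{\{t>\tau\}}$. Thus $\mathrm{MSE}(u_n)\ge ch$.

In the last example, replacing $u$ by its averages over the columns of LR pixels increases neither term of $\mathcal J$. The resulting finite-dimensional problem is coercive, so some minimizer is constant on each column. The two edges of $f$ bisect two columns, and each of these contributes at least $h/4$. □

## 6 Conclusions

In the periodic setting, with growing magnification and a suitable weight, the isotropic TV model (1.2) recovers edges below the pixel size. For Gaussian blur and noise level $o(1/\log n)$, its clipped solution has MSE $o(h)$ on every scene of bounded variation, and no method has a better rate on the whole class. At fixed noise the same holds under a logarithmic regularity condition. For other blurs satisfying (2.1), the only additional obstruction is an edge in a blind direction.

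We have not determined whether the logarithmic condition is necessary at fixed noise, or what the best exponents in Theorem 3.2 are. The results are asymptotic and do not predict the gain at a particular small magnification.

## Appendix: Proof of Lemma 2.2

For $s=\infty$, take $u=\hat u$ and $f^0=f$. Otherwise let $\ell=h/s$ and $r=hs^{-1/2}$, and let $\nabla_\ell$ be the vector of forward difference quotients with step $\ell$. For $g\in\mathcal X_s$ we have $\mathrm{TV}_s(g)=\int|\nabla_\ell g|$, while $\mathrm{TV}(g)$ is the integral of the sum of the absolute values of the two components. This gives $\mathrm{TV}(g)\le\sqrt2\,\mathrm{TV}_s(g)$.

For every $g\in BV(\mathbb T)$, Taylor's formula gives

$$\|(\nabla_\ell-\nabla)(\rho_r*g)\|_1\le C\ell\,\|\nabla^2(\rho_r*g)\|_1\le Cs^{-1/2}\,\mathrm{TV}(g).$$

Also, $\|\rho_r*g-g\|_1\le r\,\mathrm{TV}(g)$.

Take $u=\rho_r*\hat u$, and let $f^0$ consist of the averages of $\rho_r*f$ over the HR cells. Mollification and cell averaging both commute with $\nabla_\ell$ and contract $L^1$ norms. Together with the last display, this proves the two bounds on the variation. Cell averaging changes $\rho_r*f$ by at most $C\ell\,\mathrm{TV}(f)$ in $L^1$, and $\ell\le r$. The two $L^1$ bounds follow. □

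## Endnote

$^{\rm a}$ We use the usual isotropic TV, with one square root per pixel. The formula printed in [5] places the square root outside the sums over pixels.
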